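# An Exponential Separation between the Discounted and the Finite-Horizon Settings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amortila, Jiang and Xie (2020) asked whether discounted and finite-horizon reinforcement learning (RL) with linear features differ in a fundamental way. We show that they do. If $Q^\star$ is linear in $d$ features, a problem with horizon $H$ is solved by $dH$ exact queries to the model. With discount factor $\gamma=1-1/H$, the same task needs $2^{\Omega(\min\{d,H\})}$ queries, even with two actions and an inverse-polynomial suboptimality gap. The exponent is optimal up to a factor $\log H$. The separation also holds in noiseless deterministic systems with $O(d)$ actions. With unrestricted actions, the discounted problem is polynomial in $d$ exactly when $\gamma=O(1/\sqrt d)$.

&nbsp;

Amortila et al. (2020) found that discounting turns the exponential batch RL lower bound of Wang et al. (2020) into an infinite one. They asked whether this reveals a real difference between two settings that are usually identified through $H=1/(1-\gamma)$. Their example leaves the matter open, because their problem is intractable in both settings. This note shows that tractability itself fails to transfer.

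With a finite horizon and a linear $Q^\star$, polynomially many samples suffice if the system is deterministic (Wen and Van Roy, 2017), or if there is a simulator and an inverse-polynomial gap (Du et al., 2020). We show that both theorems become false under discounting. Our lower bounds hold even if the learner knows the transitions, chooses its data adaptively, and gets infinitely many samples from every pair it chooses.

The closest earlier results are the following. Weisz et al. (2021a) prove a discounted lower bound of $e^{\Omega(d)}$, by adapting a construction with exponentially many actions and noisy rewards. Zanette (2021) allows exact feedback but only non-adaptive learners. Weisz et al. (2021b) give an exponential bound for deterministic shortest-path problems, which are undiscounted. Weisz et al. (2022) obtain $2^{\Omega(\min\{d^{1/4},\sqrt H\})}$ with polynomially many actions, a finite horizon and noisy rewards. They point out that their construction does not directly extend to discounting, and they leave open the case of stochastic transitions with a fixed number of actions.

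**Setting and the finite-horizon baseline.** All MDPs are finite, with initial state $s_0$ and at most $A$ actions per state. Rewards lie in $[0,1]$ and are normalized so that $V^\star\le1$. We write $H=1/(1-\gamma)$. The learner knows a feature map $\varphi$ into $\mathbb R^d$ such that $Q^\star=Q_{\theta^\star}$ for some $\theta^\star$, where $Q_\theta=\langle\varphi(\cdot),\theta\rangle$. The *gap* is the smallest positive value of $V^\star(s)-Q^\star(s,a)$.

An *exact query* at $(s,a)$ returns the mean reward and the whole distribution $P(\cdot\mid s,a)$. After its queries the learner outputs a Markov policy $\pi$, possibly non-stationary, whose *loss* is
$$V^\star(s_0)-V^\pi(s_0)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\big(V^\star(s_t)-Q^\star(s_t,a_t)\big).\tag{1}$$
The learner is *$\epsilon$-accurate* if its expected loss is at most $\epsilon$ on every instance. An exact query can simulate a sample, so our lower bounds also cover batch, online and simulator access. The letters $c,C$ denote positive absolute constants, which we do not optimize.

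With a finite horizon $H$, the problem is easy. At each level, query at most $d$ pairs whose features span the features of that level. Given $Q^\star_{h+1}$, the Bellman equation gives $Q^\star_h$ at these pairs, and linearity gives it everywhere. So $dH$ non-adaptive queries yield an optimal policy, for any number of actions.

Each lower bound below uses a family of MDPs indexed by $x$, drawn uniformly from a finite set $\Theta$. The members differ only in their rewards $r_x$. If all the functions $x\mapsto Q^\star_x(s,a)$ lie in a space $\mathcal L$ of dimension at most $d$, then their coordinates in a basis form a realizable feature map common to the family. Choosing a basis of maximal volume among these functions gives $\|\varphi\|_\infty,\|\theta^\star\|_\infty\le1$, by Cramer's rule.

**Lemma 1.** *Suppose that for every $(s,a)$ there is a number $r(s,a)$ with $\Pr_x[r_x(s,a)\ne r(s,a)]\le\zeta$. Suppose also that every fixed policy has loss at least $2\epsilon$ on average over $x$. Then an $\epsilon$-accurate learner needs at least $\epsilon/\zeta$ exact queries.*

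*Proof.* Fix the randomness of a learner that makes $q$ queries, and run it on the answers $r(s,a)$. This determines its queries and its output. Except with probability $q\zeta$, the run on instance $x$ is identical. Losses lie in $[0,1]$, so the average loss is at least $2\epsilon-q\zeta$. ∎

**A construction with many actions.** We start with a deterministic, stationary variant of the constructions of Weisz et al. (2021a) and Wang et al. (2021). Let $M$ be an $N\times N$ matrix, $N\ge2$, with unit diagonal and off-diagonal entries in $[-\gamma/4,\gamma/4]$. Put $B=(M-I)/\gamma$. The states, the actions and $\Theta$ are all $[N]$. Action $k$ leads to state $k$, with reward
$$r_x(i,k)=\tfrac14+B_{ik}+\mathbf 1\{k=x\}\in[0,\tfrac32].$$

Two properties need checking.

- **Realizability:** Let $Q(i,k)=B_{ik}+M_{kx}+(\gamma+\frac14)H$. Action $x$ maximizes $Q(i,\cdot)$, by a margin of at least $1/4$. Since $\mathbf 1\{k=x\}+\gamma B_{kx}=M_{kx}$, we have $Q(i,k)=r_x(i,k)+\gamma Q(k,x)$. Hence $Q=Q^\star_x$, and $\dim\mathcal L\le\min\{N,1+\operatorname{rank}M\}$.
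- **Hardness:** We may take $\zeta=1/N$. By (1), a fixed policy loses at least $H/8$ on average.

Divide the rewards by $3H/2$ to normalize. The gap is then at least $1/(6H)$, and accuracy $1/24$ needs $N/24$ queries. Taking $M=I$ gives a lower bound of $A/24$ whenever $2\le A\le d$. We use this for small parameter values below.

**Extension to few actions.** The part of the value that depends on $x$ cannot be paid out as reward without revealing $x$. If it is left unpaid, it grows by a factor $1/\gamma$ per step. We therefore need a way to shrink this part *whichever* action is taken, while the best action preserves its value at almost every $x$.

This part will be a linear function of a sign vector $x$. We can shrink it if it has many coefficients of comparable size. So we choose $\Theta$ such that every linear function on $\Theta$ can be rewritten in that form, in the spirit of Kashin representations (Lyubarskii and Vershynin, 2010).

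For $\Theta\subseteq\{\pm1\}^D$, fix $x_0\in\Theta$ and let $U=\operatorname{span}(\Theta-x_0)$. For $w\in\mathbb R^D$ define
$$f_w(x)=\langle w,x-x_0\rangle,\qquad\|w\|=\Big(\frac1D\sum_i|w_i|^{17}\Big)^{1/17}.$$
Let $\bar w$ minimize $\|\cdot\|$ over $w+U^\perp$, and put $[w]=\|\bar w\|$. Then $f_{\bar w}=f_w$ on $\Theta$. Set $\delta=2^{-63}$ and $\rho=2\cdot10^4$. Throughout, $D$ exceeds a large absolute constant $D_0$, and $K\ge10$ is a multiple of $5$ in $[\delta D,2\delta D]$.

**Lemma 2.** *There are $\Theta\subseteq\{\pm1\}^D$ and $F\subseteq[D]$, with $|F|\ge D/2$, such that:*

*(a) For every $J\subseteq F$ and $y\in\{\pm1\}^J$, we have $\Pr_x[x_J=y]\le2^{-0.99|J|}$.*

*(b) For every $w$ with $[w]\ge\rho$ there are $J\subseteq F$, of size $K$, and $y\in\{\pm1\}^J$ with the following property. If $v$ is supported on $J$, $\|v\|_\infty\le1$, and $\sigma(v):=-\langle y,v\rangle-\|v\|_1/100$ is nonnegative, then*
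$$[w+v]\le[w]-2^{-16}\sigma(v)/D.$$

The proof combines the density argument of Göös et al. (2016) with the fact that kernels of expanders contain only spread-out vectors (Berinde et al., 2008; Guruswami et al., 2022).

*Proof. Step 1: an expander.* Take eight independent random orderings of $[D]$. Cut each into consecutive *cells* of size $2^{16}$, the last one possibly smaller. There are at most $2^{-12}D$ cells in total.

Fix a set of size $k\le K_0:=\lfloor2^{-46}D\rfloor$, and expose its $8k$ positions one at a time. Each lands in an already occupied cell with conditional probability at most $2^{17}k/D$. The set meets fewer than $6k$ cells only if this happens at least $2k$ times. The probability that some set of size $k$ does so is at most
$$(eD/k)^k\,2^{8k}\,(2^{17}k/D)^{2k}\le(e/16)^k.$$
These bounds sum to less than one. So we can fix the cells such that every set of size $k\le K_0$ meets at least $6k$ of them.

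*Step 2: the set $\Theta$.* On $\{\pm1\}^D$, the vector of cell sums takes at most $2^{17\cdot2^{-12}D}\le2^{D/200}$ values. It is therefore constant on a set $X$ with $|X|\ge2^{0.995D}$.

Choose a maximal $I\subseteq[D]$ such that some pattern on $I$ is shared by at least a $2^{-0.99|I|}$ fraction of $X$. The empty set qualifies, so $I$ exists. Let $\Theta$ consist of the points of $X$ with that pattern, and let $F=[D]\setminus I$. Maximality gives (a). The inequalities $2^{D-|I|}\ge|\Theta|\ge2^{0.995D-0.99|I|}$ give $|I|\le D/2$. Every vector in $U$ vanishes outside $F$ and sums to zero on every cell.

*Step 3: $\bar w$ has many comparable coordinates.* Put $u_i=\operatorname{sgn}(\bar w_i)|\bar w_i|^{16}$. First-order optimality of $\bar w$ says that $u\in U$. Let $t_i=|u_i|^{17/16}=|\bar w_i|^{17}$, and relabel so that $t_1\ge t_2\ge\cdots$.

Since $u$ sums to zero on a cell, Hölder's inequality bounds the first $t_i$ of the cell by $(2^{16})^{1/16}=2$ times the sum of the others. Let $m_i\le8$ count the cells in which $i$ appears but is not first. Step 1 gives $\sum_{i\le k}m_i\le2k$ for $k\le K_0$. Summing over cells, and then summing by parts,
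$$8\sum_it_i\le3\sum_im_it_i\le6\sum_it_i+24D\,t_{K_0}.$$
Thus $t_{K_0}\ge[w]^{17}/12$, and at least $K_0$ coordinates have $|\bar w_i|\ge[w]/2$.

By Markov's inequality, at most $2^{-51}D$ coordinates have $|\bar w_i|>8[w]$. So at least $2^{-47}D$ have magnitude between $[w]/2$ and $8[w]$. This range is covered by $2^{15}$ intervals of the form $[\lambda,(1+10^{-4})\lambda]$ with $\lambda\ge[w]/2$. One of them contains at least $2\delta D\ge K$ magnitudes. Let $J$ consist of $K$ such coordinates, and let $y=\operatorname{sgn}(\bar w_J)$. Since $u$ is nonzero on $J$, we have $J\subseteq F$.

*Step 4: descent.* We have $\lambda\ge10^4$ and $\|v\|_\infty\le1$. Along the segment from $\bar w$ to $\bar w+v$, each coordinate in $J$ therefore keeps its sign, and its sixteenth power stays within one percent of $\lambda^{16}$. The mean value theorem gives
$$[w+v]^{17}\le\|\bar w+v\|^{17}\le[w]^{17}-17\lambda^{16}\sigma(v)/D\le\big([w]-2^{-16}\sigma(v)/D\big)^{17}.$$
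The last step uses $\lambda\ge[w]/2$ and Bernoulli's inequality. ∎

For each $w$ with $[w]\ge\rho$, fix $J$ and $y$ as in (b), and define the affine functions
$$e_i(x)=\frac{1+y_ix_i}2\in\{0,1\},\qquad\alpha(x)=\frac1K\sum_{i\in J}e_i(x).$$
Call $x$ *balanced* for $w$ if $2/5\le\alpha(x)\le3/5$. The binary entropy of $2/5$ is below $0.971$, so (a) gives
$$\Pr_x[x\text{ is not balanced for }w]\le2\cdot2^{(0.971-0.99)K}\le2^{1-\delta D/60}.\tag{2}$$

**Building the MDP.** Write $D=nb$, and split the coordinates into $n$ blocks of size $b$. A *menu* $G$ is a nonempty finite set of affine functions, each bounded by $4b$ in absolute value on $\{\pm1\}^D$. Put $\psi_G=\max_{g\in G}g$. A *move* is a finitely supported distribution over menus. It is *fair at $x$* if $\mathbb E_G\,\psi_G(x)=0$.

The state holds a vector $w$. In a move, a menu $G$ is drawn, the agent picks $g\in G$, and $w$ becomes $w+\nabla g$. There are three kinds of move.

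1. *Rounding a block.* For each sign vector $z$ on the block, let $v_i=c_iz_i$, where $c_i\in[1,2)$ makes $w_i+v_i$ an integer. The menu consists of the functions
$$g(x)=\langle v,x\rangle-\|v\|_1=-2\sum_ic_i\mathbf 1\{x_i\ne z_i\},$$
with the sum taken over the block. This move is fair at every $x$.
2. *Idling.* The menu is $\{0\}$.
3. *Shrinking,* used when $[w]\ge\rho$. We require this move to be fair at every balanced $x$. We also require each gradient $v$ in each of its menus to be supported on $J$ and to satisfy
$$\|v\|_\infty\le1,\qquad\sigma(v)\ge\delta b/50.\tag{3}$$
By Lemma 2, the move lowers $[w]$ by at least $\kappa/n$, where $\kappa=2^{-16}\delta/50$. We construct two such moves below.

The agent makes its pick in $\ell$ time steps, by descending a tree of depth $\ell$ whose root is the menu. The children of a node partition it into at most $A$ parts, and the leaves are singletons. Let $\mathcal L$ be a space of functions on $\Theta$ that contains the affine functions, and contains $\psi_G$ for every non-root node $G$.

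Let $C_1=1+\lceil(\rho+3)/\kappa\rceil$. An *epoch* consists of $C_1n$ moves. The first $n$ round the blocks in order. Each later move shrinks if $[w]\ge\rho$ and idles otherwise. An epoch lasts $L=C_1n\ell$ steps, and we assume
$$L\le H/2,\quad\text{so that}\quad\gamma^{-L}\le2.\tag{4}$$
At the end of an epoch, $w$ is replaced by $\gamma^{-L}\bar w$ and a new epoch begins. Initially $w=0$.

The states are the reachable triples $(t,w,G)$, where $0\le t<L$ is the time within the epoch and $G$ is the current node. The actions are the children $G'$ of $G$. Rewards are zero except on the last step of a move. If that step selects $g$ at time $t$, and $G^+$ denotes the random menu of the next move, then
$$r_x=16b+\gamma^{-t}\big(g(x_0)-\mathbb E\,\psi_{G^+}(x)\big)\in[0,32b].\tag{5}$$

The family has the following properties.

- **Finiteness:** Suppose an epoch starts with $\|w\|\le2\rho$. After rounding, $w\in\mathbb Z^D$ and $\|w\|\le2\rho+2$. The remaining $(C_1-1)n$ moves bring $[w]$ below $\rho$, so by (4) the next epoch also starts with $\|w\|\le2\rho$. Once per epoch, $w$ thus lies in a fixed finite set. Only finitely many states are reachable.

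- **Realizability:** Let $Z_t$ be the discounted value, at time $t$, of receiving $16b$ on the last step of every move. We claim that
$$Q^\star_x\big((t,w,G),G'\big)=Z_t+\gamma^{-t}\big(f_w(x)+\psi_{G'}(x)\big).\tag{6}$$
Maximizing the right side over $G'$ replaces $\psi_{G'}$ by $\psi_G$. This gives the Bellman equation inside a move. On the last step of a move, the equation follows from (5) and the identity $f_w+g=f_{w+\nabla g}+g(x_0)$. At the end of an epoch, rescaling $w$ by $\gamma^{-L}$ compensates for resetting $t$, and $\psi_{G^+}=0$ because the next move is a rounding. The Bellman equation has a unique solution, so (6) holds. As a function of $x$, it lies in $\mathcal L$.

- **Indistinguishability:** The reward (5) equals $16b+\gamma^{-t}g(x_0)$ whenever the next move is fair at $x$. By (2), we may take $\zeta=2^{1-\delta D/60}$.

- **Loss of a fixed policy:** The law of its trajectory does not depend on $x$. In epoch $j\ge0$, the terms of (1) that belong to a rounding move telescope to $-\gamma^{jL}g(x)$. This is at least $2\gamma^{jL}$ times the number of wrong signs chosen. By Lemma 2(a), each sign in $F$ is wrong with probability at least $0.4$. The average loss is therefore at least $0.4D/(1-\gamma^L)$.

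- **Normalization:** Divide the rewards by $32b/(1-\gamma^\ell)$, which bounds $V^\star$ and is at most $32bH$. Since $1-\gamma^L\le C_1n(1-\gamma^\ell)$, the average loss remains at least $1/(80C_1)$.

Put $\epsilon_0=1/(160C_1)$, an absolute constant. By Lemma 1, an $\epsilon_0$-accurate learner needs at least
$$\tfrac12\,\epsilon_0\,2^{\delta D/60}\tag{7}$$
exact queries. It remains to construct the shrinking moves.

**Shrinking with two actions.** Take $b=\ell=1$ and $n=D$. Draw an affine function $h$ as follows.

- With probability $5/7$, let $h=e_i-\alpha+2/5$, with $i$ uniform on $J$.
- With probability $2/7$, let $h=\tau/K-\alpha$, with $\tau$ uniform on $\{2K/5+1,\dots,3K/5\}$.

Let $x$ be balanced. In the first case, $h(x)$ equals $7/5-\alpha$ for an $\alpha$ fraction of the indices $i$, and is nonpositive for the rest. In the second case, its positive values are $1/K,2/K,\dots,3/5-\alpha$, each with probability $5/K$. Hence
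$$\begin{aligned}\mathbb E\max\{0,h(x)\}&=\tfrac57\,\alpha\big(\tfrac75-\alpha\big)+\tfrac57\big(\tfrac35-\alpha\big)\big(\tfrac35-\alpha+\tfrac1K\big)\\&=\big(\tfrac17-\tfrac5{7K}\big)\alpha+\tfrac9{35}+\tfrac3{7K}.\end{aligned}$$
The quadratic terms cancel. Let $\mu(x)$ denote the affine function on the last line, and offer the menu
$$G=\{-\mu,\ h-\mu\}.$$

- **Fairness:** We have $\psi_G=\max\{0,h\}-\mu$, which has mean zero at every balanced $x$. Both members of $G$ are bounded by $4$.
- **Shrinkage:** Since $\langle y,\nabla e_i\rangle=\langle y,\nabla\alpha\rangle=1/2$, we have $\langle y,\nabla h\rangle\le0$. Since $K\ge10$, we have $\langle y,\nabla\mu\rangle\ge1/28$. Both gradients $v$ in the menu thus satisfy $\langle y,v\rangle\le-1/28$. They are supported on $J$, with $\|v\|_\infty\le1$ and $\|v\|_1\le1.1$. So $\sigma(v)\ge1/50$, and (3) holds.
- **Dimension:** Every non-root node is a singleton. So $\mathcal L$ can be the affine functions, of dimension at most $D+1$.
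- **Gap:** The two options differ by $h(x)$, an integer multiple of $1/K$. In a rounding move they differ by at least $2$. The normalized gap is at least $1/(32KH)$.

Choose $D=\min\{d-1,\lfloor H/(2C_1)\rfloor\}$, so that (4) holds, and apply (7). If $D\le D_0$, then $\min\{d,H\}$ is bounded and the example with $M=I$ suffices.

For an upper bound, take an $\epsilon/(4H)$-net, in the sup norm, of the functions $Q_\theta$ with values in $[0,1]$. It has at most $(CH/\epsilon)^d$ elements, and the greedy policy of one of them loses at most $\epsilon/2$. Truncating any policy after $T$ steps changes its value by at most $\gamma^T$, so $T=O(H\log(1/\epsilon))$ steps suffice for evaluation.

Evaluate these policies on shared trajectory trees (Kearns et al., 1999), which sample one successor for each action at each node, down to depth $T$. By Hoeffding's inequality and a union bound, $\operatorname{poly}(d,H,1/\epsilon)$ trees suffice. Each tree costs at most $2^{T+1}$ queries. If we expand only the nodes that are visited, it also costs at most $T$ queries per policy. Together, the two bounds give the main result.

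**Theorem 3 (Two actions).** *Let $d\ge2$ and $\gamma\in(0,1)$. On discounted MDPs with two actions and a linear $Q^\star$, every $\epsilon_0$-accurate learner needs at least*
$$c\,2^{c\min\{d,H\}}$$
*exact queries. This holds even if the transitions are known and the gap is at least $1/(32dH)$. Conversely, $\operatorname{poly}(d,H)\,2^{C\min\{d\log(2H),\,H\}}$ queries suffice.*

**Shrinking in deterministic systems.** More actions let us remove the randomness. Let $k=\lceil2K/(5n)\rceil$. Use the single menu consisting of the functions
$$g_S=-2\sum_{i\in S}e_i,\qquad S\subseteq J,\quad|S|=k,\quad S\text{ inside one block}.$$
It is nonempty, because some block contains at least $\lceil K/n\rceil$ elements of $J$. Also $|g_S|\le2b$.

Let $A'=\lfloor\log_2A\rfloor$ and $\ell=1+\lceil b/A'\rceil$, and assume $n\le A$. The first step of a move selects the block. The later steps specify a $b$-bit string, $A'$ bits at a time. This string is the indicator of $S$ when shrinking, and the sign vector $z$ when rounding. A step with nothing to choose has a single action.

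- **Fairness:** A balanced $x$ has $e_i(x)=0$ for at least $2K/5$ indices in $J$. Some block contains $k$ of them, so $\max_Sg_S(x)=0$.
- **Shrinkage:** The gradient of $g_S$ is $-y$ on $S$ and zero elsewhere. Hence $\sigma=0.99k\ge\delta b/50$, and (3) holds.
- **Dimension:** For a non-root node $G$, the function $\psi_G$ depends on one block only. So $\mathcal L$ can be the sums of functions of single blocks, of dimension at most $n2^b$.
- **Gap:** Each $g_S$ takes even integer values, and each wrong sign in a rounding move costs at least $2$. The normalized gap is at least $1/(16bH)$.

To choose the parameters, suppose $2\le A\le d$ and $A\le\max\{H,\sqrt d\}$. Let $\Gamma=\min\{\binom{d+A}A,A^H\}$, so that
$$\log\Gamma=O\big(\min\{A\log(2d/A),\,H\log A\}\big).$$
Put $H'=\lfloor H/(6C_1)\rfloor$. If $H'=0$, the earlier bound $A/24$ is already at least $c\Gamma^c$. Otherwise take
$$n=\min\{A,H',\lfloor d/2\rfloor\},\qquad b=\min\{\lfloor\log_2(d/n)\rfloor,\lfloor H'A'/n\rfloor\}.$$
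Then $n2^b\le d$ and $L\le C_1(2n+nb/A')\le H/2$. Moreover,
$$D=nb\ge\tfrac12\min\{n\log_2(d/n),\,H'A'\}.$$
If $A\le H$, then $n=\Theta(A)$ and $d/n\ge\max\{2,d/A\}$. If $A\le\sqrt d$, then $n=\min\{A,H'\}$ and $d/n\ge\sqrt d\ge A$. In both cases $D=\Omega(\log\Gamma)$, and (7) gives a lower bound of $c\Gamma^c$. If $D\le D_0$, then $\Gamma$ is bounded and the bound $A/24$ again suffices.

Two algorithms match this. Let $T=\lceil H\ln(1/\epsilon)\rceil$. Exhaustive search to depth $T$ uses at most $2A^T$ queries.

The second algorithm is the noiseless form of TensorPlan (Weisz et al., 2021b, 2022). Each observed transition $(s,a,r,s')$ gives a polynomial
$$\prod_{a'}\big(Q_\theta(s,a)-r-\gamma Q_\theta(s',a')\big)$$
in $\theta$, of degree at most $A$, that vanishes at $\theta^\star$. Maximize $Q_\theta(s_0,a_0)$ over $a_0$ and over the common zeros $\theta$ of these polynomials with $0\le Q_\theta\le1$. Roll out from $(s_0,a_0)$, always taking a next action whose factor vanishes at $\theta$.

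If the rollout lasts $T$ steps, its rewards telescope to at least $V^\star(s_0)-\gamma^T$, and we output its actions. Otherwise we have found a polynomial that is nonzero at $\theta$, and we start again. That polynomial is linearly independent of the earlier ones, so this happens at most $\binom{d+A}A$ times. We have proved the following.

**Theorem 4 (Deterministic systems).** *Let $2\le A\le d$ and $A\le\max\{H,\sqrt d\}$, and put*
$$\Gamma=\min\Big\{\binom{d+A}A,\ A^H\Big\}.$$
*On discounted MDPs with deterministic transitions and rewards and a linear $Q^\star$, the number of queries needed for accuracy $\epsilon_0$ lies between $c\,\Gamma^c$ and $CH\,\Gamma^C$. The lower bound holds even if the transitions are known and the gap is at least $1/(16dH)$.*

For example, when $A=H=d$, the discounted problem needs $2^{\Theta(d)}$ queries, while the finite-horizon problem needs at most $d^2$.

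**The dependence on the discount factor.** We now allow any number of actions and ask how small $\gamma$ must be for learning to become easy. For $\beta\in(0,1)$, let $N(d,\beta)$ be the largest size of a square matrix of rank at most $d$ with unit diagonal and off-diagonal entries in $[-\beta,\beta]$. The columns of such a matrix are $(1-\beta)$-separated in a $d$-dimensional sup-norm ball, so
$$N(d,\beta)\le\big(1+2/(1-\beta)\big)^d.\tag{8}$$
The first construction gives the lower bound $N(d-1,\gamma/4)/24$. A batch learner with noisy samples achieves a bound of the same form. Fix $\beta>\gamma$ and write $N=N(d,\beta)$.

- **Coverage:** We claim that some set $\mathcal C$ of $\tilde O(dN)$ state-action pairs satisfies $\max_{\mathcal C}|Q_\theta|\ge\beta\|Q_\theta\|_\infty$ for all $\theta$. (See Barvinok, 2014, and Lattimore et al., 2020, for related designs.) For $Q_\theta\ne0$, let $R_\theta$ be the set of pairs where $|Q_\theta|>\beta\|Q_\theta\|_\infty$.

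  Suppose that, under some distribution of $\theta$, every pair lies in $R_\theta$ with probability below $1/(4N)$. Draw $\theta_1,\dots,\theta_{2N}$ independently, and let the pair $z_j$ maximize $|Q_{\theta_j}|$. The matrix with entries $Q_{\theta_j}(z_i)/Q_{\theta_j}(z_j)$ has rank at most $d$ and unit diagonal. In expectation, fewer than $N$ of its off-diagonal entries exceed $\beta$ in absolute value. Deleting one index for each such entry contradicts the definition of $N$.

  By the minimax theorem, some distribution on pairs therefore gives every $R_\theta$ mass at least $1/(4N)$. Each $R_\theta$ is a union of two halfspaces in feature space, so these sets have VC dimension $O(d)$. In a family of VC dimension $k$, all sets of mass at least $\eta$ can be hit by $\tilde O(k/\eta)$ points (Haussler and Welzl, 1987). This gives $\mathcal C$.

- **Estimation:** Draw $m$ samples at each pair in $\mathcal C$. Let $\hat\theta$ minimize the largest absolute empirical Bellman error on $\mathcal C$, subject to $0\le Q_\theta\le1$. By Hoeffding's inequality, with probability at least $1-\epsilon/2$ this error at $\theta^\star$ is at most $\xi=\sqrt{2\ln(4|\mathcal C|/\epsilon)/m}$. For $\Delta=Q_{\hat\theta}-Q^\star$, we then have
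$$\beta\|\Delta\|_\infty\le\max_{\mathcal C}|\Delta|\le2\xi+\gamma\|\Delta\|_\infty.$$
The greedy policy loses at most $2H\|\Delta\|_\infty\le4H\xi/(\beta-\gamma)$. This is the contraction argument of Tsitsiklis and Van Roy (1996). The example of Amortila et al. (2020) sits exactly at $\beta=\gamma$, where it stops working.

Three known estimates of $N$ complete the picture.

1. Random sign vectors give $N(d,\beta)\ge\lfloor e^{\beta^2d/4}\rfloor$.
2. Take a prime $p\in[d/4,d/2]$. Consider the unit vectors $p^{-1/2}(e^{2\pi if(t)/p})_{t\in\mathbb F_p}$ in $\mathbb R^{2p}$, where $f$ has zero constant term and degree at most $k=1+\lfloor\beta\sqrt p\rfloor$. For large $d$, Weil's (1948) bound on exponential sums limits their inner products to $(k-1)/\sqrt p\le\beta$ in absolute value. So $N(d,\beta)\ge p^k\ge d^{c\beta\sqrt d}$.
3. Alon (2003) shows that an $N\times N$ matrix of this kind, with $N^{-1/2}\le\beta<1/2$, has rank at least $c\log N/(\beta^2\log(1/\beta))$. So $N(d,\beta)\le e^{C\beta^2d\log(1/\beta)}$ for $d^{-1/2}\le\beta<1/2$.

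Take $\beta=2\max\{\gamma,d^{-1/2}\}$ when this is below $1/2$. Otherwise take $\beta=(1+\gamma)/2$ and use (8). This yields our last result.

**Theorem 5 (Unrestricted actions).** *Let $d\ge3$ and $\epsilon\le1/24$. Every $\epsilon$-accurate learner needs at least $N(d-1,\gamma/4)/24$ exact queries, even in deterministic systems. For every $\beta\in(\gamma,1)$, a non-adaptive learner is $\epsilon$-accurate in stochastic systems with*
$$\tilde O\Big(\frac{dH^2\,N(d,\beta)}{(\beta-\gamma)^2\epsilon^2}\Big)$$
*samples. For fixed $\epsilon$ and $d^{-1/2}\le\gamma\le0.99$, the complexity therefore lies between $c\,e^{c\gamma^2d}$ and $\operatorname{poly}(d)\,e^{C\gamma^2d\log(2/\gamma)}$. It is polynomial in $d$ if and only if $\gamma=O(1/\sqrt d)$.*

**Final Remark.** A finite horizon supplies one level at which the value function is known exactly, and backward induction can start there. Cutting a discounted problem after $T$ steps supplies such a level only up to an error of $\gamma^T$. It is tempting to regard this error as harmless, but linear extrapolation can amplify it faster than discounting damps it. Theorems 3 and 4 show that no algorithm avoids the resulting cost.

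Two logarithmic factors in the exponents remain: $\log H$ in Theorem 3 and $\log(1/\gamma)$ in Theorem 5. By Theorem 5, settling the second amounts to determining the growth of $N(d,\beta)$, which is a question about low-rank matrices alone.
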